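\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\cW}{\mathcal W}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\KSD}{\mathrm{KSD}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Tr}{Tr}

\title{A Short Convergence Proof for Stein Variational Gradient Descent\\ with Adaptive Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive Stein Variational Gradient Descent (Ad-SVGD) selects a new kernel in
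each iteration by approximately maximizing the kernelized Stein discrepancy
(KSD). Melcher, Weissmann, Wilson and Zech showed that, in the mean-field
limit, the largest KSD over the kernel class tends to zero. Their argument
imports a descent lemma that was obtained by differentiating the
Kullback--Leibler divergence twice along a curve of measures. We give a
self-contained proof of about one page, in which the descent lemma comes from
a geometric series and a single change of variables. The argument also
enlarges the range of admissible step sizes. The step-size hypothesis as
originally printed needs two corrections, and we show by example that both
are necessary.
\end{abstract}

\section{Introduction}

Stein Variational Gradient Descent (SVGD) \cite{LiuWang} moves a probability
measure toward a target $\pi\propto e^{-V}$ along vector fields taken from a
reproducing kernel Hilbert space (RKHS). Melcher et al.\ \cite{MWWZ} let the
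kernel vary within a parameterized class. Their main result
\cite[Theorem~3]{MWWZ} says that if the kernel is chosen asymptotically
optimally, then the KSD of the mean-field iterates tends to zero uniformly
over the class. Their proof takes only a few lines, because the decrease of
the Kullback--Leibler (KL) divergence is quoted from Salim et al.\
\cite[Theorem~3.2]{SSR}. Here we prove the whole result from its assumptions.

\subsection{Related work.}

The descent lemma of \cite{SSR} has two parts. The first is a Taylor
inequality for short steps, which generalizes a result of Korba et al.\
\cite[Proposition~5]{Korba}. The second is an induction in which Talagrand's
inequality $T_1$ keeps every step short. We retain this induction. The Taylor
inequality is the technical part. Its established proof
\cite{Korba,SSR,SKR}, written out in detail in \cite[Appendix~A]{SR}, builds a
family of diffeomorphisms, differentiates the KL divergence twice along the
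resulting curve of measures, identifies the first derivative by integrating by
parts against the score of the iterate, and estimates the second derivative.

The closest precursor of our argument is the earlier result of Q.~Liu
\cite[Theorem~3.3]{Liu17}. The idea of comparing the two ends of a step by a
change of variables and a log-determinant inequality is his. His determinant
estimate goes through the spectrum of the symmetrized Jacobian, and he
restricts the step size in terms of the current iterate. In the notation
below, his remainder constant is $4+L$, whereas the theorem of \cite{MWWZ}
needs $\alpha^2+L$ for every $\alpha>1$. We use instead the power series
bound familiar from regularized determinants (cf.\ \cite[Chapter~9]{Simon}),
which is more elementary and gives $\alpha+L$.

Recently, Z.~Liu et al.\ \cite{LGLN} proved convergence for a fixed kernel
without $T_1$, by adding a cocoercivity-type inequality to the descent
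inequality. For a large initial divergence $\cF(\mu_0)$, their constant step
size is of order $\cF(\mu_0)^{-1}$, while \cite{MWWZ} allows order
$\cF(\mu_0)^{-1/2}$. Their theorem therefore does not cover the range
considered here.

\subsection{Contributions.}

\begin{enumerate}
\item[(i)] \textbf{A short proof.} We prove the convergence theorem for
Ad-SVGD (Theorem~\ref{thm:main}) without quoting any result on SVGD. The proof
uses no curve of measures, no derivative of the KL divergence or of the density
of an iterate, no integration by parts, no global inverse function theorem and
no eigenvalue estimate.
\item[(ii)] \textbf{Step sizes.} The statement in \cite{MWWZ} omits a
positivity condition used in its proof, and has the kernel bound $B$ where
$B^2$ is needed. Section~\ref{sec:examples} shows that it fails without these
corrections. We prove the corrected statement, with $\alpha^2$ improved to
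$\alpha$.
\end{enumerate}

\section{Mathematical background}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\op$ and $\|\cdot\|_\HS$
for the operator and Hilbert--Schmidt norms, and $Dg$ for the Jacobian matrix
of $g$. The set $\cP_1(\R^d)$ consists of the probability measures with a
finite first moment, and $\cW_1$ is the Wasserstein $1$-distance. An
absolutely continuous measure and its Lebesgue density share a symbol. We set
\[
\cF(\mu)=\mathrm{KL}(\mu\mid\pi)=\int\log\frac{\mu}{\pi}\dd\mu\in[0,\infty],
\]
with $\cF(\mu)=\infty$ if $\mu$ has no density. When $\mu$ has a density, the
negative part of the integrand is always $\mu$-integrable.

\subsection{Kernelized Stein discrepancy.}

Let $\{k_\theta\mid\theta\in\Theta\}$ be a class of positive definite kernels
on $\R^d$, in the usual sense that their Gram matrices are positive
semidefinite. Let $\cH_{0,\theta}$ be the RKHS of $k_\theta$, let
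$\Phi_\theta(x)=k_\theta(\cdot,x)$, and put $\cH_\theta=\cH_{0,\theta}^d$.
The Stein operator is $\cS_\pi g=\nabla\cdot g-\nabla V\cdot g$. Following
\cite{CSG,LLJ}, define
\[
\cA_\theta(x)=\nabla\Phi_\theta(x)-\nabla V(x)\,\Phi_\theta(x)\in\cH_\theta,
\qquad
\psi_\theta^\mu=\int\cA_\theta\dd\mu,
\qquad
\KSD_\theta(\mu\mid\pi)=\|\psi_\theta^\mu\|_{\cH_\theta}.
\]

\subsection{SVGD with adaptive kernels.}

Given an initial measure $\mu_0$ and a step size $\gamma>0$, the mean-field
Ad-SVGD iteration is
\begin{equation}\label{eq:scheme}
\mu_{n+1}=(\Id+\gamma\psi_{\theta_n}^{\mu_n})_\sharp\,\mu_n,\qquad n\ge0.
\end{equation}
In \cite{MWWZ} the parameters are produced by update rules
$\theta_n=\Psi_n(\theta_{n-1},\mu_n)$. We allow any sequence $(\theta_n)$ in
$\Theta$.

\section{Convergence analysis}

Our assumptions are those of \cite{MWWZ}.

\begin{assumption}\label{ass:V}
The potential $V$ is $C^2$, the function $e^{-V}$ is integrable, and
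$\|\nabla^2V(x)\|_\op\le L$ for all $x$.
\end{assumption}

\begin{assumption}\label{ass:T1}
The target belongs to $\cP_1(\R^d)$, and for some $\lambda>0$ every
$\mu\in\cP_1(\R^d)$ satisfies $\cW_1(\mu,\pi)\le\sqrt{2\cF(\mu)/\lambda}$.
\end{assumption}

\begin{assumption}\label{ass:k}
Each map $\Phi_\theta:\R^d\to\cH_{0,\theta}$ is $C^1$. For some $B>0$, both
$\|\Phi_\theta(x)\|_{\cH_{0,\theta}}$ and
$\|\nabla\Phi_\theta(x)\|_{\cH_\theta}$ are at most $B$ for all $x$ and
$\theta$.
\end{assumption}

We first record what the assumptions give directly. For $g\in\cH_\theta$ we
have $g_i(x)=\langle g_i,\Phi_\theta(x)\rangle$ and
$\partial_jg_i(x)=\langle g_i,\partial_j\Phi_\theta(x)\rangle$. Hence $g$ is
$C^1$, and by the Cauchy--Schwarz inequality
\begin{equation}\label{eq:rkhs}
|g(x)|\le B\|g\|_{\cH_\theta},\qquad \|Dg(x)\|_\HS\le B\|g\|_{\cH_\theta}.
\end{equation}
Also $\langle\cA_\theta(x),g\rangle=\cS_\pi g(x)$ and
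$\|\cA_\theta(x)\|_{\cH_\theta}\le B(1+|\nabla V(x)|)$. So if
$\int|\nabla V|\dd\mu<\infty$, then $\psi_\theta^\mu$ exists as a Bochner
integral and
\begin{equation}\label{eq:ksd}
\int\cS_\pi\psi_\theta^\mu\dd\mu=\KSD_\theta^2(\mu\mid\pi),
\qquad
\KSD_\theta(\mu\mid\pi)\le B\Big(1+\int|\nabla V|\dd\mu\Big).
\end{equation}
Finally, $|\nabla V(x)|\le|\nabla V(0)|+L|x|$ and
$\int|x|\dd\mu\le\int|x|\dd\pi+\cW_1(\mu,\pi)$. Thus every $\mu$ with
$\cF(\mu)<\infty$ satisfies\footnote{No moment condition on $\mu$ is needed.
Apply the inequality to $\mu$ conditioned on $\{|x|\le R\}$ and let
$R\to\infty$. The left side converges by monotone convergence, and the KL
divergences converge to $\cF(\mu)$ by dominated convergence.}
\begin{equation}\label{eq:moment}
\int|\nabla V|\dd\mu\le|\nabla V(0)|+L\int|x|\dd\pi+L\sqrt{2\cF(\mu)/\lambda}.
\end{equation}

\subsection{One step of SVGD.}

For $\alpha>1$, put $c=\gamma\big(1-\tfrac12\gamma B^2(\alpha+L)\big)$.

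\begin{lemma}\label{lem:step}
Let Assumptions~\ref{ass:V} and~\ref{ass:k} hold, and let $\cF(\mu)$ and
$\int|\nabla V|\dd\mu$ be finite. If
$a:=\gamma B\,\KSD_\theta(\mu\mid\pi)\le1-1/\alpha$, then
\[
\cF\big((\Id+\gamma\psi_\theta^\mu)_\sharp\,\mu\big)
\le\cF(\mu)-c\,\KSD_\theta^2(\mu\mid\pi).
\]
\end{lemma}

\begin{proof}
Write $u=\gamma\psi_\theta^\mu$ and $T=\Id+u$. By \eqref{eq:rkhs}, both
$|u(x)|$ and $\|Du(x)\|_\HS$ are at most $a<1$. Fix $x$ and let $A=Du(x)$.
The matrix $I+A$ is the exponential of its logarithmic series, so its
determinant is positive. Since
$|\Tr A^j|\le\|A\|_\HS\|A^{j-1}\|_\HS\le a^j$ for $j\ge2$,
\begin{equation}\label{eq:det}
\log\det DT(x)=\sum_{j\ge1}\frac{(-1)^{j+1}}{j}\Tr A^j
\ge\Tr A-\frac{a^2}{2(1-a)}
\ge\nabla\cdot u(x)-\frac{\alpha a^2}{2}.
\end{equation}
As $u$ is a contraction, $T$ is injective. The change of variables formula
therefore gives $\nu=T_\sharp\mu$ a density with
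$\nu(T(x))\det DT(x)=\mu(x)$. In other words, for $\mu$-almost every $x$,
\begin{equation}\label{eq:identity}
\log\frac{\nu}{\pi}(T(x))
=\log\frac{\mu}{\pi}(x)+V(T(x))-V(x)-\log\det DT(x).
\end{equation}
By \eqref{eq:det} and the Taylor bound
$V(T(x))-V(x)\le\nabla V(x)\cdot u(x)+La^2/2$, this yields
\[
\log\frac{\nu}{\pi}(T(x))
\le\log\frac{\mu}{\pi}(x)-\cS_\pi u(x)+\frac{(\alpha+L)a^2}{2}.
\]
Integrate against $\mu$. The left side gives $\cF(\nu)$. The right side is
integrable, and by \eqref{eq:ksd} it gives
$\cF(\mu)-c\,\KSD_\theta^2(\mu\mid\pi)$.
\end{proof}

\subsection{Convergence of Ad-SVGD.}

The last assumption concerns the selection of the kernel. We write a supremum,
so that a maximizer need not exist.

\begin{assumption}\label{ass:select}
There are numbers $\varepsilon_n\to0$ with
$\sup_{\theta\in\Theta}\KSD_\theta^2(\mu_n\mid\pi)
\le\KSD_{\theta_n}^2(\mu_n\mid\pi)+\varepsilon_n$ for all $n$.
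\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:V}--\ref{ass:select} hold, let $\cF(\mu_0)<\infty$,
and put
\[
G=|\nabla V(0)|+L\int|x|\dd\pi+L\sqrt{2\cF(\mu_0)/\lambda}.
\]
If $\gamma>0$ and $\alpha>1$ satisfy
\begin{equation}\label{eq:steps}
\gamma\le\frac{\alpha-1}{\alpha B^2(1+G)}
\qquad\text{and}\qquad
\gamma B^2(\alpha+L)<2,
\end{equation}
then the iterates \eqref{eq:scheme} satisfy
\[
\lim_{n\to\infty}\ \sup_{\theta\in\Theta}\KSD_\theta(\mu_n\mid\pi)=0.
\]
\end{theorem}

\begin{proof}
Let $s_n=\KSD_{\theta_n}(\mu_n\mid\pi)$, and note that $c>0$. Suppose that
$\cF(\mu_n)\le\cF(\mu_0)$, as is the case for $n=0$. Then
$\int|\nabla V|\dd\mu_n\le G$ by \eqref{eq:moment}, so \eqref{eq:ksd} and
\eqref{eq:steps} give $\gamma Bs_n\le\gamma B^2(1+G)\le1-1/\alpha$. By
Lemma~\ref{lem:step},
\[
\cF(\mu_{n+1})\le\cF(\mu_n)-c\,s_n^2\le\cF(\mu_0).
\]
By induction this holds for every $n$. Since $\cF\ge0$, summing gives
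$\sum_ns_n^2\le\cF(\mu_0)/c$. Hence
$\sup_\theta\KSD_\theta^2(\mu_n\mid\pi)\le s_n^2+\varepsilon_n\to0$.
\end{proof}

Let us compare \eqref{eq:steps} with \cite[Theorem~3]{MWWZ}. Of the two
conditions
\begin{equation}\label{eq:printed}
\gamma\le\frac{\alpha-1}{\alpha B(1+G)}
\qquad\text{and}\qquad
\gamma B(\alpha^2+L)<2,
\end{equation}
the first is the hypothesis printed there. It leaves no positive step size if
$\cF(\mu_0)=\infty$. The second is absent from the statement, but the proof
needs it for its descent constant $c_\gamma$ to be positive. For $B\le1$,
\eqref{eq:printed} implies \eqref{eq:steps}. For $B>1$, the factor $B$ must be
replaced by $B^2$ in both conditions, and they then imply \eqref{eq:steps}
again. The square is present in the first condition in
\cite[Theorem~3.2]{SSR}, and in both in \cite[Section~3]{SKR}. Thus
Theorem~\ref{thm:main} contains the corrected theorem in full.

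\section{Examples}\label{sec:examples}

This section is not used in the proof. It shows that none of the corrections
can be left out. Take $d=1$, $\alpha=2$ and the target
$\pi=\mathcal N(0,1/L)$, which satisfies Assumption~\ref{ass:T1} with
$\lambda=L$ \cite{Talagrand}. Let the class consist of the single kernel
$k(x,y)=B^2g(x)g(y)$, where $g$ is $C^1$ with compact support and
$|g|,|g'|\le1$. Then Assumptions~\ref{ass:V}--\ref{ass:select} hold, and
\[
\psi^\mu=B^2\kappa(\mu)\,g,\qquad
\KSD(\mu\mid\pi)=B|\kappa(\mu)|,\qquad\text{where}\quad
\kappa(\mu)=\int\big(g'(y)-Ly\,g(y)\big)\dd\mu(y).
\]

\subsection{Oscillating iterates.}

Let $L=100$, let $g=1$ on $[-1,1]$, and let $\mu_0$ be uniform on $[0,1/5]$.
Then $\cF(\mu_0)\approx0.89$ and $G<23$. For $B\ge1$ and $\gamma=1/(50B^2)$,
the first condition in \eqref{eq:printed} holds, even with $B^2$ in place of
$B$. Since $\kappa(\mu_0)=-10$, the first step translates $\mu_0$ by $-1/5$.
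Then $\kappa(\mu_1)=10$, and the second step translates it back. So
$\KSD(\mu_n\mid\pi)=10B$ for all $n$.

With $B=1$, this shows that a second condition is necessary. With $B=2$ we
have $\gamma B(\alpha^2+L)=1.04<2$, so the second condition needs the square.

\subsection{Collapsing iterates.}

Let $L=1$, let $\mu_0$ be uniform on $[17,17.5]$, and let $g(x)=x-17$ on this
interval. Then $\kappa(\mu_0)=-10/3$. For $\gamma=3/(10B^2)$ we get
$\gamma\psi^{\mu_0}=-g$, and hence $\mu_1=\delta_{17}$. As $g(17)=0$ and
$g'(17)=1$, this measure is a fixed point of the iteration, and its KSD equals
$B$. Yet $\gamma B^2(\alpha^2+L)=3/2<2$. Moreover, $G$ does not depend on $B$,
so the first condition in \eqref{eq:printed} holds for large $B$. Hence the
first condition needs the square as well.

\section{Limitations and outlook}

The simplification lies in the proof of Lemma~\ref{lem:step}, which is where
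the earlier proofs do their technical work. Its tools are classical, and the
surrounding induction is that of \cite{SSR}. Our comparison with \cite{LGLN}
rests on the statements and the proof outline given there.

Like the theorem of \cite{MWWZ}, Theorem~\ref{thm:main} concerns the mean-field
iteration and takes Assumption~\ref{ass:select} as given. We do not address
finitely many particles, or whether gradient ascent in $\theta$ satisfies that
assumption. Assumption~\ref{ass:T1} enters only through \eqref{eq:moment}, and
Appendix~\ref{app} shows how to do without it.

\begin{thebibliography}{99}

\bibitem{AC}
J.~M. Altschuler and S.~Chewi.
Shifted composition II: shift Harnack inequalities and curvature upper bounds.
arXiv:2401.00071.

\bibitem{CSG}
K.~Chwialkowski, H.~Strathmann and A.~Gretton.
A kernel test of goodness of fit. \emph{ICML}, 2016.

\bibitem{Korba}
A.~Korba, A.~Salim, M.~Arbel, G.~Luise and A.~Gretton.
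A non-asymptotic analysis for Stein variational gradient descent.
\emph{NeurIPS}, 2020.

\bibitem{Liu17}
Q.~Liu. Stein variational gradient descent as gradient flow.
\emph{NeurIPS}, 2017.

\bibitem{LLJ}
Q.~Liu, J.~D. Lee and M.~I. Jordan.
A kernelized Stein discrepancy for goodness-of-fit tests. \emph{ICML}, 2016.

\bibitem{LiuWang}
Q.~Liu and D.~Wang.
Stein variational gradient descent: a general purpose Bayesian inference
algorithm. \emph{NeurIPS}, 2016.

\bibitem{LGLN}
Z.~Liu, S.~Ghosh, Y.~Lu and T.~Nowicki.
Improved analysis of Stein variational gradient descent. arXiv:2612.41400.

\bibitem{MWWZ}
M.~Melcher, S.~Weissmann, A.~C. Wilson and J.~Zech.
Adaptive kernel selection for Stein variational gradient descent.
arXiv:2510.02067.

\bibitem{SSR}
A.~Salim, L.~Sun and P.~Richt\'arik.
A convergence theory for SVGD in the population limit under Talagrand's
inequality T1. \emph{ICML}, 2022. arXiv:2106.03076.

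\bibitem{Simon}
B.~Simon. \emph{Trace Ideals and Their Applications}, 2nd edition.
American Mathematical Society, 2005.

\bibitem{SKR}
L.~Sun, A.~Karagulyan and P.~Richt\'arik.
Convergence of Stein variational gradient descent under a weaker smoothness
condition. \emph{AISTATS}, 2023. arXiv:2206.00508.

\bibitem{SR}
L.~Sun and P.~Richt\'arik.
A note on the convergence of mirrored Stein variational gradient descent under
$(L_0,L_1)$-smoothness condition. arXiv:2206.09709.

\bibitem{Talagrand}
M.~Talagrand.
Transportation cost for Gaussian and other product measures.
\emph{Geom. Funct. Anal.} 6 (1996), 587--600.

\end{thebibliography}

\appendix

\section{Refined theoretical analysis}\label{app}

Applied to a gradient step for $V$, the identity \eqref{eq:identity} gives a
substitute for \eqref{eq:moment}. We claim no priority for bounds of this
kind. They reflect the sub-Gaussianity of $\nabla V$ under $\pi$ (see
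\cite{AC}), and a bound on $\int|\nabla V|\dd\mu$ in terms of the KL divergence
is one of the ingredients of \cite{LGLN}.

\begin{proposition}
Under Assumption~\ref{ass:V}, every $\mu$ with $\cF(\mu)<\infty$ satisfies
\[
M:=\Big(\int|\nabla V|^2\dd\mu\Big)^{1/2}\le\sqrt{Ld}+\sqrt{2L\cF(\mu)}.
\]
Consequently, Theorem~\ref{thm:main} holds without Assumption~\ref{ass:T1} if
$G$ is replaced by $\sqrt{Ld}+\sqrt{2L\cF(\mu_0)}$.
\end{proposition}

\begin{proof}
Since $e^{-V}$ is integrable, $V$ is not affine, so $L>0$. For $\tau\in(0,1)$
let $u=-(1-\tau)\nabla V/L$ and $T=\Id+u$. Then $u$ is a $C^1$ contraction and
$DT$ is symmetric with $DT\succeq\tau I$. So \eqref{eq:identity} holds, and
$\log\det DT\ge d\log\tau$. Taylor's formula gives
$V\circ T-V\le-(1-\tau^2)|\nabla V|^2/(2L)$. Move this term to the left side of
\eqref{eq:identity}, integrate against $\mu$, and use
$\cF(T_\sharp\mu)\ge0$ to obtain
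\[
\frac{1-\tau^2}{2L}\,M^2\le\cF(\mu)-d\log\tau .
\]
In particular $M<\infty$. Put $z=M/\sqrt{Ld}$. If $z\le1$ there is nothing to
prove. Otherwise take $\tau=1/z$ and use $\log z\le z-1$. This gives
$d(z-1)^2/2\le\cF(\mu)$, which is the claimed bound. The last assertion
follows by using this bound in place of \eqref{eq:moment} in the proof of
Theorem~\ref{thm:main}.
\end{proof}

\end{document}
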